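# A SHORT PROOF OF THE ITERATION BOUND OF PRIMAL-DUAL ALGORITHMS FOR THE MONOTONE SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achache and Boudiaf bounded the number of damped Nesterov-Todd steps taken by long and small-update path-following algorithms for the monotone semidefinite linear complementarity problem. Their bound assumes a proximity threshold $\tau\ge1$, a strictly feasible starting point within that threshold, and the step size $1/(4\delta^2)$, where $\delta$ is the proximity. We give a short, self-contained proof of the same bound. The effect of a step is obtained by completing a square, with no trace inequality for inverses and no study of the eigenvalues of the second-order term.

**MSC 2020.** 90C22, 90C33, 90C51.

**Keywords.** Semidefinite complementarity, path-following methods, Nesterov-Todd direction, damped Newton step, iteration bound.

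## 1. INTRODUCTION

Write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, and $X\succeq0$ ($X\succ0$) when $X\in\mathbb S^n$ is positive semidefinite (definite). Given a linear map $L:\mathbb S^n\to\mathbb S^n$ and $Q\in\mathbb S^n$, the semidefinite linear complementarity problem (SDLCP) asks for $X,Y\in\mathbb S^n$ with

$$Y-L(X)=Q,\qquad X\succeq0,\quad Y\succeq0,\qquad XY=0.\tag{1}$$

See [5] for its theory. Interior-point methods for the monotone case go back to Kojima, Shindoh and Hara [7].

Achache and Boudiaf [2, Theorem 11] proved one iteration bound that covers both long and small updates of the barrier parameter. They adapt an analysis of Peng, Roos and Terlaky [10] for semidefinite programming, and these two papers are the closest to ours. Most of the work in [2] goes into estimating the proximity after a damped step. That estimate has four ingredients:

- an inequality between the trace of the inverse of a matrix and that of its symmetric part (Lemma 2 there, quoted from [11]);
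- convexity of the trace of the inverse (Lemma 3, also quoted);
- bounds on the sums of the positive and of the negative eigenvalues of the second-order term (Lemma 4);
- an estimate for a rational function of these eigenvalues, split according to sign (Lemma 5 and Theorem 7).

The other analyses known to us concern different algorithms. Kernel-function methods [1, 11] reach better long-update bounds by changing the search direction, and they use a further trace inequality and derivatives of matrix functions. The full-step analysis in [3] treats short steps only. The same is true of the simple analysis in [8, Section 4.2], which deals with vector problems.

Our aim is a simpler proof of the theorem of [2], under the same hypotheses and with the same constants. We write the new proximity as the value of an affine function at the unsymmetrized product of the new scaled iterates. The skew-symmetric term of this product then drops out, the main terms are handled by completing a square, and the second-order term enters linearly. This one computation, given in Theorem 2, replaces all four ingredients. The algorithm, the step size and the final count are those of [2]. No cited result is used in the proofs.

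Section 2 recalls the search directions. Section 3 states the algorithm and proves the bound, and Section 4 concludes.

We write $\operatorname{Tr}$ for the trace, $I$ for the identity matrix, $\langle M,N\rangle=\operatorname{Tr}(M^TN)$, and $\|\cdot\|$ for the Frobenius norm. The Cauchy-Schwarz inequality gives $|\operatorname{Tr}(MN)|\le\|M\|\|N\|$ and $\|MN\|\le\|M\|\|N\|$.

## 2. CENTRAL PATH AND NESTEROV-TODD SEARCH DIRECTIONS

Let $\mathcal F^0=\{(X,Y):Y-L(X)=Q,\ X\succ0,\ Y\succ0\}$ be the set of strictly feasible pairs. The two assumptions of [2] remain in force throughout.

**Hypothesis 1.** $L$ is monotone: $\langle L(X),X\rangle\ge0$ for every $X\in\mathbb S^n$.

**Hypothesis 2.** $\mathcal F^0$ is nonempty.

The central path consists of the pairs in $\mathcal F^0$ with $XY=\mu I$ for some $\mu>0$.

Fix any $(X,Y)\in\mathcal F^0$ and $\mu>0$. The Nesterov-Todd scaling matrix [9] is $D=X^{1/2}(X^{1/2}YX^{1/2})^{-1/2}X^{1/2}$. It satisfies $DYD=X$, so we may put

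$$V=\tfrac1{\sqrt\mu}D^{-1/2}XD^{-1/2}=\tfrac1{\sqrt\mu}D^{1/2}YD^{1/2}\succ0 .$$

Directions $\Delta X,\Delta Y\in\mathbb S^n$ are scaled in the same way:

$$D_X=\tfrac1{\sqrt\mu}D^{-1/2}\Delta X\,D^{-1/2},\qquad D_Y=\tfrac1{\sqrt\mu}D^{1/2}\Delta Y\,D^{1/2}.$$

Our $V,D_X,D_Y$ are those of [2] divided by $\sqrt\mu$. In this normalization the Nesterov-Todd direction [2, (9) and (13)] is defined by

$$\Delta Y=L(\Delta X),\qquad D_X+D_Y=V^{-1}-V.\tag{2}$$

The proximity (see also [4, 6]) is $\delta=\delta(XY,\mu)=\frac12\|V-V^{-1}\|$. Since $V^2$ is similar to $XY/\mu$,

$$4\delta^2=\operatorname{Tr}(XY/\mu)+\operatorname{Tr}\big((XY/\mu)^{-1}\big)-2n.\tag{3}$$

The first equation in (2) and monotonicity give $\langle D_X,D_Y\rangle=\langle\Delta X,L(\Delta X)\rangle/\mu\ge0$, and hence

$$\|D_X\|^2+\|D_Y\|^2\le\|D_X+D_Y\|^2.$$

Thus the homogeneous version of the square linear system (2) has only the zero solution, so (2) is uniquely solvable. By the same inequality, its solution satisfies

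$$\|D_XD_Y\|\le\tfrac12\big(\|D_X\|^2+\|D_Y\|^2\big)\le2\delta^2.\tag{4}$$

## 3. THE ALGORITHM AND ITS COMPLEXITY ANALYSIS

### 3.1. The algorithm

> **Input:** $0<\theta<1$; $\tau\ge1$; a pair $(X^0,Y^0)\in\mathcal F^0$ with $\delta(X^0Y^0,\mu^0)\le\tau$, where $\mu^0=\operatorname{Tr}(X^0Y^0)/n$; an accuracy $0<\epsilon<n\mu^0$.
>
> Start from $(X,Y,\mu)=(X^0,Y^0,\mu^0)$. While $n\mu\ge\epsilon$, perform the following outer iteration.
>
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. While $\delta=\delta(XY,\mu)\ge\tau$, solve (2) and replace $(X,Y)$ by $(X+\alpha\Delta X,\,Y+\alpha\Delta Y)$, where $\alpha=1/(4\delta^2)$.

As in [2], the iterations to be counted are the Newton steps in item 2. The step size is left generic in the pseudocode of [2], and is set to $1/(4\delta^2)$ in the proof of Theorem 8 there. The condition $\epsilon<n\mu^0$ only says that the logarithm in the bound is positive.

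### 3.2. Complexity analysis

In this subsection $(X,Y)\in\mathcal F^0$ and $\mu>0$ are fixed, and $\alpha$ is any step size with

$$0<\alpha\le1,\qquad \rho:=2\alpha\delta^2<1.\tag{5}$$

Let $X^+=X+\alpha\Delta X$, $Y^+=Y+\alpha\Delta Y$ and

$$P=V+\alpha D_X,\qquad R=V+\alpha D_Y,\qquad A=PR.$$

Then $X^+=\sqrt\mu\,D^{1/2}PD^{1/2}$ and $Y^+=\sqrt\mu\,D^{-1/2}RD^{-1/2}$, so $X^+Y^+/\mu$ is similar to $A$. By (2), $VD_Y=I-V^2-VD_X$. Multiplying out therefore gives

$$A=(1-\alpha)V^2+\alpha(I+K+E),\tag{6}$$

where $K=D_XV-VD_X$ is skew-symmetric, and $E=\alpha D_XD_Y$ satisfies $\|E\|\le\rho$ by (4). Expansions of this kind are standard; compare [2] and [4, Chapter 7].

**LEMMA 1.** *If (5) holds, then $(X^+,Y^+)\in\mathcal F^0$.*

*Proof.* The equation $Y^+-L(X^+)=Q$ follows from (2), so it remains to show that $P,R\succ0$. Let $u$ be a unit eigenvector of either $P$ or $R$. By (6) and (2),

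$$(u^TPu)(u^TRu)=u^TAu\ge\alpha(1-\rho)>0,$$

$$u^TPu+u^TRu=u^T\big((2-\alpha)V+\alpha V^{-1}\big)u>0.$$

Two real numbers with positive product and positive sum are positive. Hence all eigenvalues of $P$ and $R$ are positive. $\square$

We come to the main estimate.

**THEOREM 2.** *If (5) holds, then $\delta_+=\delta(X^+Y^+,\mu)$ satisfies*

$$\delta_+^2\le(1-\alpha)\delta^2+\frac{\alpha^3\delta^4}{1-2\alpha\delta^2}.$$

*Proof.* By Lemma 1, $A$ is invertible. Put $B=A^{-1}$, $H=I-BB^T$ and $b=\|B-I\|$, and consider the affine function

$$f(M)=\operatorname{Tr}(MH)+2\operatorname{Tr}B-2n,\qquad M\in\mathbb R^{n\times n}.$$

Since $AH=A-B^T$, formula (3) gives

$$f(A)=\operatorname{Tr}A+\operatorname{Tr}B-2n=4\delta_+^2.$$

For any $W\succ0$, completing the square gives

$$f(W^2)=\|W\|^2-\|WB\|^2+2\operatorname{Tr}B-2n=\|W-W^{-1}\|^2-\|WB-W^{-1}\|^2.\tag{7}$$

Taking $W=V$ and $W=I$, we get $f(V^2)\le4\delta^2$ and $f(I)=-b^2$.

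The matrix $H$ is symmetric, so $\operatorname{Tr}(KH)=0$. Moreover,

$$-H=(B-I)+(B-I)^T+(B-I)(B-I)^T,$$

so $\operatorname{Tr}(EH)\le\|E\|\|H\|\le\rho(2b+b^2)$. Applying $f$ to (6) now yields

$$\begin{aligned}4\delta_+^2&=(1-\alpha)f(V^2)+\alpha\big(f(I)+\operatorname{Tr}(EH)\big)\\&\le4(1-\alpha)\delta^2+\alpha\big(2\rho b-(1-\rho)b^2\big)\\&\le4(1-\alpha)\delta^2+\frac{\alpha\rho^2}{1-\rho},\end{aligned}$$

where the last line maximizes the quadratic in $b$. Substituting $\rho=2\alpha\delta^2$ gives the claim. $\square$

The algorithm takes a step only when $\delta\ge1$, and it uses $\alpha=1/(4\delta^2)$. Then (5) holds with $\rho=\frac12$. So the step is strictly feasible, and

$$\delta^2-\delta_+^2\ \ge\ \frac14-\frac1{32\delta^2}\ \ge\ \frac7{32}\ >\ \frac5{24}.\tag{8}$$

**REMARK 3.** The square completed in (7) is the one behind the classical formula

$$\operatorname{Tr}(S^{-1})=\max_Z\{2\operatorname{Tr}Z-\operatorname{Tr}(Z^TSZ)\},\qquad S\succ0.$$

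The simplification comes from using the single nonsymmetric test matrix $Z=A^{-1}$ for every term of (6). With this choice the perturbed matrix $I+E$ never has to be symmetrized, inverted or diagonalized.

### 3.3. Iteration bounds

The next estimate is known: it is [2, Lemma 9], where it is quoted from [12]. We include a proof.

**LEMMA 4.** *Let $(X,Y)\in\mathcal F^0$, $\mu>0$, $0<\theta<1$ and $\delta=\delta(XY,\mu)$. Then*

$$\delta\big(XY,(1-\theta)\mu\big)\le\frac{2\delta+\theta\sqrt n}{2\sqrt{1-\theta}}.$$

*Proof.* The update divides $V$ by $\sqrt{1-\theta}$, so the claim is that $\|V-(1-\theta)V^{-1}\|\le2\delta+\theta\sqrt n$. For each eigenvalue $v$ of $V$,

$$v-(1-\theta)v^{-1}=(v-v^{-1})+\theta v^{-1}=(1-\theta)(v-v^{-1})+\theta v.$$

One of $v$ and $v^{-1}$ is at most $1$, so this number has absolute value at most $|v-v^{-1}|+\theta$. The triangle inequality in $\mathbb R^n$ finishes the proof. $\square$

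We can now prove [2, Theorem 11].

**THEOREM 5.** *Under Hypotheses 1 and 2, for every $\tau\ge1$ and $0<\theta<1$, the algorithm of Section 3.1 is well defined, keeps its iterates in $\mathcal F^0$, and stops after at most*

$$\left\lceil\frac{6\theta}{5(1-\theta)}\big(n\theta+4\tau\sqrt n+4\tau^2\big)\right\rceil\left\lceil\frac1\theta\log\frac{n\mu^0}{\epsilon}\right\rceil$$

*Newton steps.*

*Proof.* The directions exist by Section 2, and the iterates stay in $\mathcal F^0$ by Lemma 1. Every outer iteration begins with $\delta\le\tau$. By Lemma 4, after the update of $\mu$ we have

$$\delta^2-\tau^2\le\frac{(2\tau+\theta\sqrt n)^2}{4(1-\theta)}-\tau^2=\frac{\theta\,(n\theta+4\tau\sqrt n+4\tau^2)}{4(1-\theta)}=:G.$$

By (8), each Newton step lowers $\delta^2$ by more than $5/24$. Hence $\delta<\tau$ after at most $\lceil24G/5\rceil$ steps, which is the first factor.

Let $k\ge1$ be the second factor. Then

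$$n\mu^0(1-\theta)^k<n\mu^0e^{-k\theta}\le\epsilon,$$

so there are at most $k$ outer iterations. $\square$

Take $\tau=1$ and suppose that $\log(n\mu^0/\epsilon)\ge1$. The long update $\theta=\frac12$ then needs $O\big(n\log\frac{n\mu^0}{\epsilon}\big)$ steps. For $n\ge2$, the small update $\theta=n^{-1/2}$ needs $O\big(\sqrt n\log\frac{n\mu^0}{\epsilon}\big)$ steps.

**REMARK 6.** The argument proves slightly more.

(a) Theorem 5 holds for every rule that chooses a strictly feasible step whose resulting proximity is no larger than that of the step $1/(4\delta^2)$, since (8) remains valid.

(b) The constant $6/5$ can be replaced by $8/7$. Suppose an inner loop takes $m\ge2$ steps. Each of its first $m-1$ steps ends with $\delta\ge\tau\ge1$, so it starts with $\delta>1$ and, by (8), lowers $\delta^2$ by more than $7/32$. Therefore $m-1<32G/7$, that is, $m\le\lceil32G/7\rceil$. For $m\le1$ this bound is clear.

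(c) In the range (5), Theorem 2 implies the estimate of [2, Theorem 7]. The error term there is $2\alpha^3\delta^4/(1-4\alpha^2\delta^4)$, which is ours multiplied by $2/(1+\rho)>1$.

## 4. CONCLUSION AND FUTURE RESEARCH

We have reproved the iteration bound of Achache and Boudiaf for the monotone SDLCP, for all $0<\theta<1$ and $\tau\ge1$ and with their step size. The decrease of the proximity follows from the expansion (6), the identity (7) and the norm bound (4). Monotonicity is used only to solve (2) and to obtain (4). It would be interesting to know whether a similar choice of test matrix can shorten the analysis of kernel-function directions, which have better long-update bounds.
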